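# Optimal Steady State and Transient Without a Model: Exact Minimax Growth of the Overtaking Gap in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the model of a linear plant is known, feedback optimization can reach the optimal steady state under an unknown disturbance while losing only a bounded cost against the overtaking optimal controller. In this paper the model is unknown as well. The cost is quadratic, the state is measured exactly, and the plant lies in a compact, full-dimensional set of controllable and detectable systems with $m$ inputs. The disturbance is a constant plus a transient of $\mathcal L_2$ norm at most $\varepsilon$. We determine how the smallest worst-case gap grows with a prescribed horizon $T$. For deterministic controllers it is asymptotic to $\varepsilon\|\bar\lambda\|\sqrt{mT}$, where $\bar\lambda$ is the Lagrange multiplier of the steady-state problem. For randomized controllers facing a disturbance fixed in advance, the expected gap is asymptotic to $\varepsilon\|\bar\lambda\|\kappa\sqrt{\log T}$. Both constants are maximized over the set of plants. The number $\kappa$ solves a finite-dimensional extremal problem, and for a single input $\kappa^2$ is twice the sum of the optimal closed-loop time constants. We also find the exact logarithmic weight on the disturbance energy beyond which an optimal steady state and a bounded gap can be obtained together.

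## I. Introduction

After a disturbance, a physical system should settle at its most economical operating point, and it should get there cheaply. Feedback optimization addresses the first task by running an optimization algorithm in closed loop with the plant [2], [3]. The second task involves an infinite total cost, so controllers are compared by the difference of their costs. This is the overtaking criterion [4].

Li, Wang, Liu, Cao and Yang [1] joined the two tasks. For a linear plant with quadratic cost and an unknown constant disturbance, their controller reaches the optimal steady state. Its gap to the overtaking optimal controller is finite and inversely proportional to its gain. The design needs the exact system matrices. They point out that learning-based methods lack comparable guarantees, and they leave time-varying disturbances to future work. Model-free versions of feedback optimization estimate the missing sensitivity by perturbing the input [5], [6]. Such perturbations cost transient performance, which raises the question of how much of that cost is unavoidable.

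Adaptive control offers partial answers. The conflict between identification and optimal control goes back at least to [7]. Under persistent Gaussian noise, the regret of learning a linear-quadratic regulator is typically of order $\sqrt T$ [8], [9]. Exact asymptotics for one algorithm appear in [10], and minimax rates on fixed parameter sets are classified in [11]. The order $\sqrt T$ also governs the static problem of pricing under unknown demand [12]. Up to logarithms, it is achievable under bounded adversarial noise against a class of linear policies [13]. In contrast, when the disturbance has finite energy and the target is the origin, adaptive controllers with finite $\ell_2$ gain keep the total cost bounded; see [14] and its references.

These results leave open the situation closest to [1], in which the disturbance settles to a nonzero constant. The noise then dies out, but the target depends on the unknown model. We solve this case for quadratic costs, exact state measurement, and any compact set of controllable and detectable plants that is the closure of its interior. The disturbance transient has $\mathcal L_2$ norm at most a known $\varepsilon$. There are three contributions.

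- For deterministic controllers, the minimax gap at a prescribed horizon $T$ is asymptotic to $\varepsilon\max\|\bar\lambda\|\sqrt{mT}$ (Theorem 1).
- For randomized controllers and disturbances fixed in advance, the minimax expected gap is asymptotic to $\varepsilon\max(\kappa\|\bar\lambda\|)\sqrt{\log T}$ (Theorem 2). The lower bound covers all well-posed causal controllers. The upper bound is approached by gradient feedback together with $O(\log T)$ small pulses applied at random times.
- Suppose the energy of the transient is weighted by $\log^p(3+t)$. A randomized controller with an optimal steady state and a bounded worst-case expected gap exists if and only if $p>1$ (Theorem 3).

To our knowledge, the rate $\sqrt{\log T}$, both constants and the threshold are new. Several tools are borrowed. Random inputs that decorrelate arbitrary noise are used in [15]. The pulse design rests on a duality of Elfving type [16]. The indistinguishable plants in Theorem 1 follow [7], [8]. The van Trees inequality [17] was applied to regret in [9], [12], and our parameter-dependent directions follow [12].

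Section II states the problem, and Section III collects tools shared by both controllers. Sections IV and V treat deterministic and randomized controllers. Section VI evaluates the constants for frequency control, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The vectors $e_i$ form the standard basis. For a signal $g$ and an interval $I$, let $\|g\|_I^2=\int_I\|g\|_F^2\,dt$ and $\|g\|_T=\|g\|_{[0,T]}$. For a function of frequency, let $\langle g\rangle=\frac1{2\pi}\int_{\mathbb R}g(\omega)\,d\omega$. Such a function is called *symmetric* if $g(-\omega)=\overline{g(\omega)}$. All filters start from rest.

### B. Preliminaries

Let $z=\operatorname{col}(x,u)\in\mathbb R^{n+m}$ and $f(z)=\frac12z^THz$, where $H=\operatorname{diag}(Q,R)$ with $Q\succeq0$, $Q\ne0$ and $R\succ0$. After replacing $u$ by $R^{1/2}u$ and $B$ by $BR^{-1/2}$, we take $R=I$.

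A plant is a triple $\theta=(A,B,w)$, normed as $\|[A\ B\ w]\|_F$, and we put $S=[A\ B]$. The plant is *regular* if $(A,B)$ is controllable and $(A,Q)$ is detectable.

*1) Optimal steady state.* For a regular plant, the problem of minimizing $f(z)$ subject to $Sz+w=0$ has a unique solution $\bar z=\operatorname{col}(\bar x,\bar u)$ and a unique multiplier $\bar\lambda$ [1, Lemma 1]. They are determined by
$$H\bar z+S^T\bar\lambda=0,\qquad S\bar z+w=0.\tag{1}$$
If $\bar\lambda=0$, then $w$ lies in the proper subspace $A\ker Q$. Hence $\bar\lambda\neq0$ on a dense set of regular plants.

*2) Riccati equation.* Let $P\succeq0$ be the stabilizing solution of $PA+A^TP-PBB^TP+Q=0$. Put $K=B^TP$ and $M=A-BK$. Then
$$z^THz=\|u+Kx\|^2-2x^TPSz\quad\text{for all }z.\tag{2}$$
The matrix $V=\operatorname{col}(-M^{-1}B,\ I+KM^{-1}B)$ is the unique solution of $SV=0$ and $[K\ I]V=I$. Its columns span $\ker S$. By (1) and (2),
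$$V^THV=I,\qquad V^TH\bar z=0.\tag{3}$$
Regular plants form an open set. By the implicit function theorem, $P,K,V,\bar z,\bar\lambda$ are smooth on it.

*3) Sensitivity.* Let $\theta'$ be close to $\theta$, suppose $S'\bar z+w'=0$, and put $\Delta=S'-S$. Then $\bar z-\bar z'$ lies in the range of $V'$. Equations (3) and (1) give
$$[K'\ I](\bar z-\bar z')=V'^TH\bar z=(\Delta V')^T\bar\lambda=(\Delta V)^T\bar\lambda+O(\|\Delta\|^2).\tag{4}$$
The final expansion also holds with $K$ in place of $K'$.

### C. Problem description

The system is
$$\dot x=Ax+Bu+w+d(t),\qquad x(0)=x_0.\tag{5}$$
The constant disturbance $w$ is the term $Cd$ of [1], and $d(t)$ is a transient. Fix $x_0$ and $\varepsilon>0$. For $p\ge0$, let
$$\mathcal D_p=\Big\{d:\ \int_0^\infty\log^p(3+t)\,\|d(t)\|^2dt\le\varepsilon^2\Big\}.$$
Thus $\mathcal D_0$ is the $\mathcal L_2$ ball, and it contains every $\mathcal D_p$. The controller knows $H$, $\varepsilon$ and a set $\Theta$ containing the plant. It knows neither $\theta$ nor $d$. The following assumption is in force throughout.

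**Assumption 1.** The set $\Theta\subset\mathbb R^{n\times(n+m+1)}$ is nonempty, compact and equal to the closure of its interior. All of its elements are regular.

**Definition 1.** A *deterministic controller* is a causal map from state paths to locally square-integrable inputs. We require that, for every $\theta\in\Theta$ and every locally square-integrable $d$, the closed loop has exactly one solution on each interval $[0,T]$. A *randomized controller* is a family of deterministic controllers indexed by a random seed. Solutions must depend measurably on $\theta$, $d$ and the seed. The pair $(\theta,d)$ is fixed before the seed is drawn.

The benchmark is the feedback $u^*=\bar u-K(x-\bar x)$, which is overtaking optimal when $d=0$ [1, Theorem 1]. With $J_T=\int_0^Tf(z)\,dt$, the *overtaking gap* of a controller is
$$G_T=J_T(u)-J_T(u^*),$$
where both loops face the same $(\theta,d)$. Lemma 1 shows that no input beats $u^*$ by more than a constant. Our results are therefore unchanged if the benchmark is the best input in hindsight.

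Following [1], we consider two goals on $\Theta\times\mathcal D_p$.

- **P1:** For every $(\theta,d)$, $z(t)\to\bar z$ almost surely.
- **P2:** $\sup_T\sup_{\theta,d}\mathbb E\,G_T<\infty$.

To measure the failure of P2, define
$$\mathcal G_T^{\rm det}=\inf_{\text{deterministic}}\ \sup_{\Theta\times\mathcal D_0}G_T,\qquad \mathcal G_T^{\rm ran}=\inf_{\text{randomized}}\ \sup_{\Theta\times\mathcal D_0}\mathbb E\,G_T .$$
The controllers in these infima may depend on $T$. The letter $c$ denotes positive constants that depend only on $Q,\Theta,x_0,\varepsilon$.

## III. Feedback Optimization Without a Model

This section reduces the gap to the energy of one signal. It then obtains a rough model and analyzes a gradient step that uses an estimated sensitivity.

### A. Performance index

Define
$$v=u-\bar u+K(x-\bar x),\qquad E_T=\tfrac12\|v\|_T^2 .$$

**Lemma 1.** *For every $(\theta,d)\in\Theta\times\mathcal D_0$ and every locally square-integrable input, $G_T\ge-c$. For each $\eta\in(0,1)$ there is a number $T_\eta$, independent of $\theta,d,u$, such that*
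$$G_T\le(1+\eta)E_T+T_\eta\quad(T\ge0),\qquad G_T\ge(1-\eta)E_{T-T_\eta}-T_\eta\quad(T\ge T_\eta).$$

*Proof.* Put $\tilde z=z-\bar z$, $\tilde x=x-\bar x$ and $F_t=\frac12\int_0^t\tilde z^TH\tilde z$. Since $\dot x=S\tilde z+d$, equation (1) gives
$$J_T=Tf(\bar z)+\int_0^T\bar\lambda^Td\,dt+F_T-\bar\lambda^T(x(T)-x_0).$$
Under $u^*$ the last two terms are bounded.

Choose $L$ with $A-LQ$ Hurwitz. Then
$$\dot{\tilde x}=(A-LQ)\tilde x+LQ\tilde x+B(u-\bar u)+d,$$
so $\|\tilde x(T)\|^2+\|\tilde x\|_T^2\le c(1+F_T)$. The constant is uniform by compactness. Hence $|G_T-F_T|\le c\sqrt{1+F_T}$, which implies $G_T\ge-c$.

Integrating (2) along $\tilde z$ gives, for $t\le T$,
$$\big|E_t-F_t-\tfrac12\tilde x(t)^TP\tilde x(t)\big|\le c\sqrt{1+F_T}.$$
Taking $t=T$ yields $F_T\le E_T+c\sqrt{1+F_T}$. Some $t\in[T-T_\eta,T]$ satisfies $\|\tilde x(t)\|^2\le c(1+F_T)/T_\eta$, and this choice yields
$$E_{T-T_\eta}\le F_T+c(1+F_T)/T_\eta+c\sqrt{1+F_T}.$$
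Both claims follow from Young's inequality when $T_\eta$ is large. ∎

It therefore suffices to prove the asymptotic statements below for $E_T$.

### B. Initialization

**Lemma 2.** *For every sufficiently large $b$, there is a deterministic controller on $[0,t_0]$, with $t_0=1+b^2$, that returns $\hat\theta\in\Theta$ such that*
$$\|\hat\theta-\theta\|\le c/b,\qquad\|x(t_0)\|\le c,\qquad E_{t_0}\le cb^2$$
*for all $(\theta,d)\in\Theta\times\mathcal D_0$.*

*Proof.* Let $u^0$ apply a unit step to input $i$ at time $(i-1)/m$. Let $z^0=\operatorname{col}(x^0,u^0)$, where $\dot x^0=Ax^0+Bu^0$ and $x^0(0)=0$.

Suppose $\alpha^Tx^0+\beta^Tu^0=0$ almost everywhere on $[0,1]$. The step response from the first input to this output vanishes on $(0,1/m)$, hence everywhere by analyticity. Induction gives the same for every input. Thus $\beta=0$ and $\alpha^Te^{At}B\equiv0$, so $\alpha=0$. By compactness, $\int_0^1z^0z^{0T}\succeq I/c$ on $\Theta$.

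Apply $u=bu^0$ on $[0,1]$. Then $z=bz^0+O(1)$, so $\int_0^1zz^T\succeq b^2I/c$. Let $\hat S$ minimize $\|\dot x-S'z\|_{[0,1]}$ over the matrices $S'$ that occur in $\Theta$. We have $\|(\hat S-S)z\|_{[0,1]}\le2\|w+d\|_{[0,1]}$, and hence $\|\hat S-S\|\le c/b$.

On $[1,t_0]$ apply $u=-\hat Kx$, where $\hat K$ is the Riccati gain of $\hat S$. This gain is uniformly stabilizing for large $b$, so $\|x(t)\|\le c(1+be^{-(t-1)/c})$. The bounds on $x(t_0)$ and $E_{t_0}$ follow. The mean $z^{\rm av}$ of $z$ over $[1,t_0]$ is bounded, and averaging (5) gives $Sz^{\rm av}+w=O(1/b)$. Take for $\hat\theta$ a point of $\Theta$ nearest to $(\hat S,-\hat Sz^{\rm av})$. ∎

### C. Gradient step

Fix a reference plant $\theta^\circ\in\Theta$ with $\|\theta-\theta^\circ\|\le\delta$, where $\delta$ is small. From time $t_0$ on, we use
$$u=-K^\circ x+k(t).\tag{6}$$
For $\|S'-S^\circ\|_F\le\delta$, let $V(S')$ be the solution of $S'V=0$ and $[K^\circ\ I]V=I$. Then $V(S')=V^\circ+O(\delta)$.

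Put $k^*=[K^\circ\ I]\bar z$. A constant $k$ produces the equilibrium
$$z(k)=\operatorname{col}(x(k),u(k))=\bar z+V(S)(k-k^*).$$
The known vector $k_0=[K^\circ\ I]\bar z^\circ$ satisfies $\|k_0-k^*\|\le c\delta$.

**Lemma 3.** *For any matrix $\hat V$ and vector $\zeta$, the step $k^+=k-\hat V^TH(z(k)+\zeta)$ satisfies*
$$k^+-k^*=(I-\hat V^THV(S))(k-k^*)+(S\hat V)^T\bar\lambda-\hat V^TH\zeta.\tag{7}$$
*If $\|x(t_0)\|\le c$, then under (6)*
$$\|v\|_{[t_0,T]}\le(1+c\delta)\|k-k^*\|_{[t_0,T]}+c.\tag{8}$$

*Proof.* Equation (7) follows by substituting $H\bar z=-S^T\bar\lambda$. For (8), note that $v=k-k^*+(K-K^\circ)\tilde x$ with $\|K-K^\circ\|\le c\delta$. The state obeys the uniformly stable equation $\dot{\tilde x}=(A-BK^\circ)\tilde x+B(k-k^*)+d$. ∎

The middle term of (7) shows that an error in the sensitivity moves the operating point in proportion to $\bar\lambda$.

## IV. Deterministic Controller

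**Theorem 1.** *Under Assumption 1,*
$$\lim_{T\to\infty}\frac{\mathcal G_T^{\rm det}}{\sqrt T}=\varepsilon\sqrt m\,\max_{\theta\in\Theta}\|\bar\lambda\|>0 .$$

*Proof. Upper bound.* Let $\Upsilon=\varepsilon\max_\Theta\|\bar\lambda\|\sqrt{mT}$. Run Lemma 2 with $b=T^{1/5}$ and take $\theta^\circ=\hat\theta$. Then $\delta=O(T^{-1/5})$ and $E_{t_0}=o(\sqrt T)$.

Put $L=T^{3/4}$ and $a^2=\Upsilon/(2mL)$. In (6), hold each of the $2m$ values $k_0\pm ae_i$ for time $L$. Let $z_i^\pm$ and $d_i^\pm$ be the corresponding means of $z$ and $d$. Stability and (5) give
$$z_i^\pm=z(k_0\pm ae_i)+O(L^{-1/2}),\qquad Sz_i^\pm+w+d_i^\pm=O(1/L).$$
Let $\hat V$ have columns $(z_i^+-z_i^-)/(2a)$, so that $\hat V=V(S)+O(T^{-1/4})$. Since $\sum_{i,\pm}\|d_i^\pm\|^2\le\varepsilon^2/L$,
$$\|S\hat V\|_F\le\frac{\varepsilon}{a\sqrt{2L}}+O\Big(\frac1{aL}\Big)=\varepsilon\sqrt{m/\Upsilon}+O(T^{-5/8}).$$

Let $z^{\rm av}$ be the average of the $z_i^\pm$. For the remaining time, hold $k_1=k_0-\hat V^THz^{\rm av}$. By (3), the first term of (7) is $O(T^{-2/5})$. The last term is $O(T^{-3/8})$. Hence
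$$T\|k_1-k^*\|^2\le\frac{m\varepsilon^2\|\bar\lambda\|^2T}{\Upsilon}+o(\sqrt T)\le\Upsilon+o(\sqrt T).$$
The probing period contributes $2mL(a^2+\|k_0-k^*\|^2)=\Upsilon+o(\sqrt T)$ to $\|k-k^*\|^2_{[t_0,T]}$. By (8), $E_T\le\Upsilon+o(\sqrt T)$ uniformly.

*Lower bound.* Fix an interior point $\theta$ with $\bar\lambda\ne0$, and put $\hat\lambda=\bar\lambda/\|\bar\lambda\|$. Run any deterministic controller on $(\theta,0)$, obtaining $z$ and $v$. Some coordinate satisfies $\|v_i\|_T^2\le\|v\|_T^2/m$. Let
$$\Upsilon=\|v\|_T^2+T^{1/4},\qquad s=\pm\varepsilon\sqrt{m/\Upsilon},$$
with the sign chosen so that $s\int_0^Tv_i\,dt\ge0$. Define $\theta'$ by the identity
$$S'z+w'=Sz+w+s\hat\lambda e_i^T[K\ I](z-\bar z)\quad\text{for all }z.\tag{9}$$
Since $s=O(T^{-1/8})$, we have $\theta'\in\Theta$ for large $T$.

The disturbance $d=-s\hat\lambda v_i\mathbf 1_{[0,T]}$ belongs to $\mathcal D_0$ and cancels the added term in (9). By uniqueness, $(\theta',d)$ produces the same trajectory on $[0,T]$. By (4), its deviation from the optimal feedback of $\theta'$ is
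$$v'=[K'\ I](z-\bar z')=v+s\|\bar\lambda\|e_i+O(|s|\,\|x-\bar x\|+s^2).$$
The main part has squared norm at least
$$\|v\|_T^2+s^2\|\bar\lambda\|^2T=\Upsilon+\frac{m\varepsilon^2\|\bar\lambda\|^2T}{\Upsilon}-T^{1/4}\ge2\varepsilon\|\bar\lambda\|\sqrt{mT}-T^{1/4}.$$
The remainder has norm at most $c|s|(1+\|v\|_T+|s|\sqrt T)$. This is a vanishing fraction of the main part, uniformly over controllers. Hence $E_T\ge(1-o(1))\varepsilon\|\bar\lambda\|\sqrt{mT}$ for $(\theta',d)$. Interior points with $\bar\lambda\ne0$ are dense in $\Theta$, which gives the maximum. ∎

The same construction exhibits a direct conflict between the two goals.

**Corollary 1.** *Let $\theta$ be an interior point of $\Theta$ with $\bar\lambda\neq0$. If a deterministic controller has a bounded gap on the single pair $(\theta,0)$, then it violates P1 on $\Theta\times\mathcal D_0$.*

*Proof.* By Lemma 1, $v\in\mathcal L_2$, and so $z-\bar z\in\mathcal L_2$. For small $s\ne0$, the plant (9) with $d=-s\hat\lambda v_i\in\mathcal D_0$ produces the same trajectory for all time. By (4), $\bar z'\ne\bar z$, so $z$ cannot converge to $\bar z'$. ∎

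## V. Randomized Controller

The disturbance in Theorem 1 spends all of its energy on imitating the probe. If a short probe occurs at a random time in a long interval, it meets only a small share of that energy on average. This section makes the best use of that observation.

### A. Pulse design

For a regular plant and $X\in\mathbb R^{m\times n}$, let $h_X(\omega)=X(\mathrm i\omega I-M)^{-1}B$. Define
$$\kappa=\max_{X\ne0}\frac{\operatorname{tr}h_X(0)}{\langle\|h_X\|^2\rangle^{1/2}},\qquad T_c=-\operatorname{tr}M^{-1}.\tag{10}$$
The number $T_c$ is the sum of the time constants of the optimal closed loop.

**Lemma 4.** *The number $\kappa$ is continuous in $\theta$, and $2T_c\le\kappa^2\le2mT_c$. In particular, $\kappa=\sqrt{2T_c}$ when $m=1$.*

*Proof.* By controllability, the ratio in (10) is jointly continuous in $\theta$ and in $X$ on the unit sphere. This gives continuity.

Let $W_c\succ0$ solve $MW_c+W_cM^T+BB^T=0$. Then $\langle\|h_X\|_F^2\rangle=\operatorname{tr}(XW_cX^T)$. If the Frobenius norm is used in (10), the squared maximum is therefore
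$$\operatorname{tr}(W_c^{-1}M^{-1}BB^TM^{-T})=-\operatorname{tr}\big(W_c^{-1}(W_cM^{-T}+M^{-1}W_c)\big)=2T_c .$$
Now use $\|h\|\le\|h\|_F\le\sqrt m\|h\|$. ∎

Let $N_S$ be the linear filter from $k$ to $z$ defined by $\dot x=Sz$ and (6). The next lemma provides a pulse $\Phi$ and a correlation signal $Z$. Hats on $\Phi$ and $Z$ denote Fourier transforms.

**Lemma 5.** *Let $\theta^\circ\in\Theta$ and $\eta>0$. There exist an invertible matrix $U$ whose first $m$ columns are $V^\circ$, and bounded functions $\Phi(t)\in\mathbb R^{m\times m}$ and $Z(t)\in\mathbb R^{m\times(n+m)}$ supported in some interval $[0,\ell]$, such that*
$$\|\Phi\|_{[0,\ell]}\le\kappa^\circ+\eta,\qquad\sup_\omega\|\hat Z(\omega)\|_F\le1,\qquad\|U^{-1}\Omega(S^\circ)-I\|<\eta,$$
*where $\Omega(S)=\int(N_S\Phi)(t)Z(t)\,dt$.*

*Proof.* We drop the superscript $\circ$. The frequency response of the filter is
$$N(\omega)=\operatorname{col}(I,-K)(\mathrm i\omega I-M)^{-1}B+\operatorname{col}(0,I).$$
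Consider the real space of symmetric square-integrable $m\times m$ functions with norm $\langle\|h\|^2\rangle^{1/2}$. Under the pairing $\langle\operatorname{tr}(h\Gamma)\rangle$, its dual norm is $\langle\|\Gamma\|_*^2\rangle^{1/2}$. The functional $h_X\mapsto\operatorname{tr}h_X(0)$ has norm $\kappa$. The Hahn–Banach theorem gives a symmetric $\Gamma$ with
$$\langle(\mathrm i\omega I-M)^{-1}B\Gamma\rangle=-M^{-1}B,\qquad\langle\|\Gamma\|_*^2\rangle=\kappa^2 .$$

We modify $\Gamma$ four times, each time by an arbitrarily small amount in $\mathcal L_2$.

1. Approximate it by a smooth, compactly supported symmetric function.
2. Add $\varpi^{-1}\chi(\omega/\varpi)(I-\langle\Gamma\rangle)$, where $\chi$ is an even bump with $\langle\chi\rangle=1$ and $\varpi$ is large. Now $\langle\Gamma\rangle=I$, so $\langle N\Gamma\rangle$ is arbitrarily close to $V$.
3. By controllability, $\xi^TN\equiv0$ forces $\xi=0$. Hence $g\mapsto\langle Ng\rangle$ maps the smooth, compactly supported symmetric vector functions onto $\mathbb R^{n+m}$. Use a fixed right inverse to obtain $\langle N\Gamma\rangle=V$.
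4. Use the same right inverse to append $n$ small columns, so that $U=\langle N\Gamma\rangle$ is invertible.

The resulting $\Gamma$ satisfies $\langle\|\Gamma\|_*^2\rangle^{1/2}<\kappa+\eta$.

For $\iota>0$, put $\Pi=(\Gamma\Gamma^*+\iota I)^{1/2}$. Let $\chi_1$ be an even smooth cutoff that equals one on the support of $\Gamma$. Set
$$\hat\Phi=\chi_1(\operatorname{tr}\Pi)^{1/2}\Pi^{1/2},\qquad\overline{\hat Z}=(\operatorname{tr}\Pi)^{-1/2}\Pi^{-1/2}\Gamma .$$
Then $\hat\Phi\overline{\hat Z}=\Gamma$ and $\|\hat Z\|_F\le1$. Moreover, $\|\hat\Phi\|_F\to\|\Gamma\|_*$ in $\mathcal L_2$ as $\iota\to0$. The functions $\Phi$ and $Z$ are real Schwartz functions, and Parseval's identity gives $\int(N\Phi)Z\,dt=U$.

Finally, truncate both functions to $[-\ell/2,\ell/2]$ and shift them by $\ell/2$. The truncation errors vanish in $\mathcal L_1\cap\mathcal L_2$ as $\ell\to\infty$. Rescaling $Z$ by a factor tending to one restores $\|\hat Z\|_F\le1$. ∎

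### B. Randomized controller design

Fix $\theta^\circ$ and the objects of Lemma 5. Divide $[t_0,\infty)$ into epochs $I_j=[t_j,t_{j+1})$ of length $L_j=L_0(1+\gamma)^j$. Start from $k_0$ and $S_0=S^\circ$.

In epoch $j$, independently draw $\tau_j$ uniformly from $[t_j,t_{j+1}-\ell]$ and $\sigma_j$ uniformly from $\{-1,1\}^m$. Apply (6) with
$$k(t)=k_j+a_j\Phi(t-\tau_j)\sigma_j .\tag{11a}$$
Let $z_j^{\rm av}$ be the mean of $z$ over $I_j$, and let $g^{\rm c}$ denote a signal $g$ minus its mean over $I_j$. At the end of the epoch, update
$$Y_j=\frac1{a_j}\int_{I_j}(\dot x-S_jz)^{\rm c}\,\sigma_j^TZ(t-\tau_j)\,dt,\tag{11b}$$
$$S_{j+1}=\operatorname{proj}\,(S_j+\gamma Y_jU^{-1}),\tag{11c}$$
$$k_{j+1}=k_j-V(S_{j+1})^THz_j^{\rm av}.\tag{11d}$$
The projection is onto the ball $\|S'-S^\circ\|_F\le\delta$, in the Euclidean norm $\Delta\mapsto\|\Delta U\|_F$. Equation (11d) is the gradient step of Lemma 3.

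### C. Transient performance analysis

**Lemma 6.** *Let $\theta^\circ\in\Theta$ and $0<\eta<1/10$. There are positive numbers $\gamma\le\eta$, $\delta$, $L_{\min}$ and $C$ with the following property. Suppose that $\theta\in\Theta$, $\|\theta-\theta^\circ\|\le\delta$, $d\in\mathcal D_0$, that $x(t_0)$ is bounded as in Lemma 2, and that*
$$L_0\ge L_{\min},\qquad L_j^{-1/2}\le a_j\le1,\qquad a_{j+1}\ge a_j/2 .$$
*For any $J\ge0$, put $\mathcal K=\sum_{j\le J}L_j\mathbb E\|k_j-k^*\|^2$ and $\mathcal N=\sum_{j<J}a_j^{-2}\|d\|_{I_j}^2$. Then*
$$\mathcal K\le C+\eta\gamma L_0+\gamma(\|\bar\lambda^\circ\|^2+c\eta)\,\mathcal N,\tag{12}$$
$$\mathbb E\|v\|_{[t_0,t_{J+1}]}^2\le C+(1+\eta)\Big(\mathcal K+(\kappa^\circ+\eta)^2\sum_{j\le J}a_j^2\Big).\tag{13}$$

*Proof.* Constants $C$ may depend on $\theta^\circ$, on $\eta$ and, once it has been chosen, on $\gamma$. They do not depend on $\delta$, $L_0$, $J$ or the amplitudes. Write $\tilde k_j=k_j-k^*$, $\Delta_j=S-S_j$ and $\varepsilon_j=\|d\|_{I_j}$.

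*Step 1: state.* On $I_j$,
$$z=z(k_j)+a_j(N_S\Phi)(t-\tau_j)\sigma_j+\chi_j,\tag{14}$$
where $\chi_j$ is the response to $d$ and to the initial deviation $\xi_j=x(t_j)-x(k_j)$. The signal $\chi_j$ does not depend on $(\tau_j,\sigma_j)$, and $\|\chi_j\|_{I_j}^2\le C(\varepsilon_j^2+\|\xi_j\|^2)$.

Since $\tau_j$ is uniform and $N_S\Phi\in\mathcal L_2$, the pulse leaves a state of mean square at most $Ca_j^2/L_j$ at time $t_{j+1}$. For large $L_{\min}$ we obtain
$$\mathbb E\|\xi_{j+1}\|^2\le\tfrac18\mathbb E\|\xi_j\|^2+C\big(\varepsilon_j^2+a_j^2/L_j+\mathbb E\|\tilde k_j\|^2+\mathbb E\|\tilde k_{j+1}\|^2\big).$$
Sum this once with unit weights and once with weights $a_{j+1}^{-2}\le4a_j^{-2}$. Using $a_j^{-2}\le L_j$, we get
$$\sum_{j<J}\mathbb E\|\chi_j\|_{I_j}^2\le C\Big(1+\frac{\mathcal K}{L_0}\Big),\qquad\sum_{j<J}\frac{\mathbb E\|\chi_j\|_{I_j}^2}{a_j^2}\le C(L_0+\mathcal N+\mathcal K).\tag{15}$$

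*Step 2: model.* We have $\dot x-S_jz=\Delta_jz+w+d$, and centering removes constants. By (14), $Y_j=\Delta_j\Omega_j+\Xi_j$, where
$$\Omega_j=\int_{I_j}\big((N_S\Phi)(t-\tau_j)\big)^{\rm c}\sigma_j\sigma_j^TZ(t-\tau_j)\,dt,$$
$$\Xi_j=\frac1{a_j}\int_{I_j}(d+\Delta_j\chi_j)^{\rm c}\,\sigma_j^TZ(t-\tau_j)\,dt .$$
Let $\mathbb E_j$ denote expectation given the draws of earlier epochs. The matrix $\Omega_j$ is bounded and even in $\sigma_j$, and $\|\mathbb E_j\Omega_j-\Omega(S)\|\le C/L_j$. Thus $\|U^{-1}\mathbb E_j\Omega_j-I\|\le2\eta$ for small $\delta$ and large $L_{\min}$.

The matrix $\Xi_j$ is odd in $\sigma_j$. Average its squared norm over $\sigma_j$, extend the integral over $\tau_j$ to the whole line, and apply Parseval's identity with $\|\hat Z\|_F\le1$. Since centering does not increase the $\mathcal L_2$ norm,
$$\mathbb E_j\|\Xi_j\|_F^2\le\frac{\|d+\Delta_j\chi_j\|_{I_j}^2}{a_j^2(L_j-\ell)}\le\frac{(1+\eta)\varepsilon_j^2+C\delta^2\|\chi_j\|_{I_j}^2}{a_j^2(L_j-\ell)} .$$

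The projection is nonexpansive and fixes $S$, so
$$\|\Delta_{j+1}U\|_F\le\|\Delta_jU(I-\gamma U^{-1}\Omega_j)-\gamma\Xi_j\|_F .$$
After squaring, the cross term has zero mean by parity. The first part has conditional mean square at most $(1-2\gamma(1-2\eta)+C\gamma^2)\|\Delta_jU\|_F^2$, with $C$ independent of $\gamma$.

Let $y_j=L_j\mathbb E\|\Delta_jU\|_F^2$. Choose $\gamma$ small, and then $L_{\min}$ large, to obtain
$$y_{j+1}\le(1-\gamma(1-5\eta))y_j+\frac{\gamma^2}{a_j^2}\big((1+2\eta)\varepsilon_j^2+C\delta^2\mathbb E\|\chi_j\|_{I_j}^2\big).$$
Summing, and using $y_0\le C\delta^2L_0$ together with (15), gives
$$\sum_{j\le J}y_j\le(1+c\eta)\gamma\mathcal N+C\delta^2(L_0+\mathcal N+\mathcal K).\tag{16}$$

*Step 3: operating point.* By (14), the error $\zeta_j=z_j^{\rm av}-z(k_j)$ satisfies $L_j\|\zeta_j\|^2\le C/L_j+2\|\chi_j\|_{I_j}^2$. Also $SV(S_{j+1})=\Delta_{j+1}V(S_{j+1})$. This matrix has norm at most $(1+C\delta)\|\Delta_{j+1}U\|_F$, because $U$ is invertible and contains the columns of $V^\circ$. For small $\delta$, equations (7) and (3) give
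$$\|\tilde k_{j+1}\|^2\le(\|\bar\lambda^\circ\|^2+c\eta)\|\Delta_{j+1}U\|_F^2+C\delta^2\|\tilde k_j\|^2+C\|\zeta_j\|^2 .$$
Multiply by $L_{j+1}$, take expectations and sum. With $\|\tilde k_0\|\le c\delta$, (15) and (16), this yields
$$\mathcal K\le C+\gamma(\|\bar\lambda^\circ\|^2+c\eta)\mathcal N+C\delta^2(L_0+\mathcal N)+C(\delta^2+1/L_0)\mathcal K .$$
The sum $\mathcal K$ is finite, so (12) follows for small $\delta$ and large $L_{\min}$.

Finally, $\mathbb E_j\|k-k^*\|_{I_j}^2=L_j\|\tilde k_j\|^2+a_j^2\|\Phi\|_{[0,\ell]}^2$. Hence (13) follows from (8). ∎

The matching lower bound is proved in the Appendix.

**Lemma 7.** *Let $\theta^\circ$ be an interior point of $\Theta$ with $\bar\lambda^\circ\ne0$. Put $\Lambda_0=\log T$ and $\Lambda_1=\log\log T$. For $p\in\{0,1\}$, uniformly over randomized controllers,*
$$\sup_{\Theta\times\mathcal D_p}\mathbb E\,E_T\ge\big(\varepsilon\kappa^\circ\|\bar\lambda^\circ\|-o(1)\big)\sqrt{\Lambda_p}\qquad(T\to\infty).$$

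**Theorem 2.** *Under Assumption 1,*
$$\lim_{T\to\infty}\frac{\mathcal G_T^{\rm ran}}{\sqrt{\log T}}=\varepsilon\max_{\theta\in\Theta}\kappa\|\bar\lambda\|>0 .$$

*Proof.* The lower bound follows from Lemmas 1, 4 and 7 and the density of interior points.

For the upper bound, fix $\eta$. Lemma 6 assigns a radius $\delta$ to each $\theta^\circ\in\Theta$. Cover $\Theta$ by finitely many of the balls of radius $\delta/2$. Run Lemma 2 with a fixed $b$ for which the error is below the smallest of these half-radii. Select a ball that contains $\hat\theta$. Its center then satisfies $\|\theta-\theta^\circ\|\le\delta$.

Run (11) with
$$a_j^2=\gamma\alpha,\qquad L_0=\frac1{\gamma\alpha},\qquad\alpha=\frac{\varepsilon\|\bar\lambda^\circ\|+\sqrt\eta}{\kappa^\circ\sqrt{\log T}} .$$
Lemma 6 applies for large $T$. For $J=\lceil\log T/\log(1+\gamma)\rceil$ we have $t_{J+1}\ge T$ and $\gamma(J+1)\le(1+\eta)\log T+2$. Moreover, $\gamma\mathcal N\le\varepsilon^2/\alpha$. With $C$ independent of $T$, it follows that
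$$2\,\mathbb E\,E_T\le C+(1+c\eta)\Big(\frac{\varepsilon^2\|\bar\lambda^\circ\|^2+c\eta}{\alpha}+(\kappa^\circ)^2\alpha\log T\Big)\le C+\big(2\varepsilon\kappa^\circ\|\bar\lambda^\circ\|+c\sqrt\eta\big)\sqrt{\log T}.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

### D. Discussion

The controller in Theorem 2 is tuned to the horizon. Decreasing amplitudes remove this dependence and give convergence.

**Theorem 3.** *Under Assumption 1, the following statements hold.*

1. *There is a randomized controller, independent of $T$, that achieves P1 on $\Theta\times\mathcal D_0$ and has worst-case expected gap $O(\sqrt{\log T})$.*
2. *A randomized controller that achieves both P1 and P2 on $\Theta\times\mathcal D_p$ exists if and only if $p>1$.*

*Proof.* Use the preceding construction with $\eta=1/20$ and $a_j^2=(j+1)^{-p'}$, where $0<p'\le2$. Lemma 6 applies when $L_0$ is large.

By (12), $\mathbb E\|k_J-k^*\|^2\le C(J+1)^{p'}/L_J$, which is summable in $J$. Thus $k_j\to k^*$ almost surely. Since $a_j\to0$ and $d\in\mathcal L_2$, the stable loop (6) gives $z\to\bar z$. This is P1.

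On $I_j$ we have $j+1\le C\log(3+t)$. Choose $J$ with $T\in I_J$. Then (12) and (13) give
$$\mathbb E\,E_T\le C\Big(1+\sum_{j\le J}(j+1)^{-p'}+\int_0^T\log^{p'}(3+t)\|d\|^2dt\Big).$$
The choice $p'=1/2$ proves the first statement. If $p>1$, the choice $p'=\min\{p,2\}$ gives P2. If $p\le1$, then $\mathcal D_p\supset\mathcal D_1$, and Lemmas 1 and 7 rule out P2. ∎

**Remark 1.** The unbounded gap is caused by the unknown model. If $(A,B)$ is known and the stability assumption of [1] holds, the controller of [1] gives a Hurwitz closed loop with equilibrium $\bar z$. A transient $d\in\mathcal D_0$ then leaves $z-\bar z$ bounded in $\mathcal L_2$, and both goals are met. Theorem 2 shows that P2 is lost under an arbitrarily small full-dimensional uncertainty set.

## VI. Case Study

Consider frequency control of a single area,
$$M_0\dot x=-D_0x+u-p_0-p_1(t),\qquad f=\tfrac12(qx^2+ru^2).$$
Here $x$ is the frequency deviation, $p_0>0$ is a load step, and the load transient $p_1$ has $\mathcal L_2$ norm at most $\varepsilon_1$. Thus $\varepsilon=\varepsilon_1/M_0$. Direct computation gives
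$$\bar u=\frac{q\,p_0}{q+rD_0^2},\qquad\varepsilon|\bar\lambda|=\varepsilon_1r\bar u,\qquad T_c=\frac{M_0}{\sqrt{D_0^2+q/r}} .$$
The factor $r\bar u$ is the marginal cost of generation. As $\Theta$ shrinks to this plant, the leading terms in Theorems 1 and 2 tend to
$$\varepsilon_1r\bar u\sqrt T\qquad\text{and}\qquad\varepsilon_1r\bar u\sqrt{2T_c\log T}.$$
Take the data of bus 1 in [1], namely $M_0=D_0=2$, $q=15$, $r=1$ and $p_0=3.5$. The two terms are then about $2.76\,\varepsilon_1\sqrt T$ and $2.65\,\varepsilon_1\sqrt{\log T}$. These are leading terms only. The theorems do not quantify the lower-order terms, which may dominate at moderate horizons.

## VII. Conclusion

We have determined the cost of not knowing the model when both the steady state and the transient are optimized. The setting is a controllable and detectable linear plant with quadratic cost, exact state measurement and a finite-energy disturbance transient. The minimax overtaking gap grows like $\sqrt T$ for deterministic controllers and like $\sqrt{\log T}$ for randomized ones, and both leading constants are exact for a prescribed horizon. With a weight $\log^p(3+t)$ on the transient energy, a randomized controller can meet both goals precisely when $p>1$. The best constants for an unknown horizon remain open, as do the cases of noisy output feedback and structured uncertainty.

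## Appendix

### Proof of Lemma 7

We draw the plant and the disturbance at random. We then show that the slow part of $v$ bounds the estimation error, while the fast part bounds the information gained.

Drop the superscript $\circ$, put $\hat\lambda=\bar\lambda/\|\bar\lambda\|$, and fix $\eta\in(0,1/4)$. Constants $C$ are independent of $T$ and of the controller.

*Step 1: noise filter.* Choose $X$ so that $h=h_X$ satisfies $\langle\|h\|^2\rangle=1$ and $\operatorname{tr}h(0)=\kappa$. The expression
$$(1+\omega^2)\|h(\omega)\|^2\,\frac{\omega^2+\eta^2}{\omega^2+\eta^3}$$
is a continuous function of $1/(1+\omega^2)\in[0,1]$. Approximate it from above, within $\eta$, by a positive polynomial. Spectral factorization writes this polynomial as $(1+\omega^2)|W|^2$, where $W$ is a stable, minimum-phase scalar rational filter of relative degree one.

Let $W_0(\omega)=\eta/(\mathrm i\omega+\eta)$. Then
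$$\frac{\|h\|^2}{|W|^2}+|W_0|^2\le1+\eta,\qquad\langle|W|^2\rangle\le1+c\sqrt\eta.\tag{A.1}$$
The second bound uses $\langle\eta^2/(\omega^2+\eta^3)\rangle=\sqrt\eta/2$. For an absolutely continuous signal $\rho$ with $\rho(0)=0$, the signal $W^{-1}\rho$ is a stable proper filter applied to $\dot\rho+\rho$.

*Step 2: random plant and disturbance.* Let $\psi(x)=\operatorname{col}(X(x-\bar x),1)$. For $s=\operatorname{col}(s_1,s_0)\in\mathbb R^m\times\mathbb R$, define $\theta_s$ by
$$A_sx+w_s=Ax+w+\hat\lambda s^T\psi(x),\qquad B_s=B .$$
Draw $s$ from a density $q=q_0^2$, where $q_0$ is smooth and supported in $\|s\|\le r$. The radius $r$ is small and depends on $\eta$ but not on $T$. In particular, $\theta_s\in\Theta$.

Put $t_*=\log^3T$ and $\beta=(1-2\eta)^2\varepsilon^2/\langle|W|^2\rangle$. Define
$$\Lambda=\int_0^T\frac{dt}{(t+t_*)\log^p(t+t_*)},\qquad\varrho(t)^2=\frac{\beta}{\Lambda\,(t+t_*)\log^{2p}(t+t_*)} .$$
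Then $\Lambda/\Lambda_p\to1$, and $1/T\le\varrho\le1$ on $[0,T]$ for large $T$. The function $\mu=-(\varrho^2)'$ satisfies
$$\int_0^T\sqrt\mu\,dt\ge\sqrt{\beta\Lambda}.\tag{A.2}$$

Let $\mathsf w$ be the impulse response of $W$, and let $\mathcal B$ be a Brownian motion. Set
$$\nu(t)=\int_0^t\mathsf w(t-t')\varrho(t')\,d\mathcal B(t'),\qquad d_s=\hat\lambda\big(\nu-e^{-t}s^T\psi(x_0)\big)\mathbf 1_{[0,T]} .$$
Consider the Gaussian element $\log^{p/2}(3+t)\,\nu$ of $\mathcal L_2[0,T]$. Since $\log(3+t'+t)\le(1+t/t_*)\log(t'+t_*)$ and $\mathsf w$ decays exponentially, its mean squared norm is at most $(1+o(1))(1-2\eta)^2\varepsilon^2$. Its covariance operator has norm at most $C\log(3+T)/t_*\le C/\log^2T$.

We use Gaussian concentration [19]: the norm of a centered Gaussian element with covariance norm $\varsigma^2$ exceeds its root mean square by $a$ with probability at most $e^{-a^2/(2\varsigma^2)}$. For small $r$ and large $T$, the event $\mathcal A=\{d_s\in\mathcal D_p\}$ therefore satisfies
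$$\mathbb P(\mathcal A^c)\le T^{-4}.\tag{A.3}$$

*Step 3: likelihood.* We realize this random pair on a space where the likelihood is explicit. Under a reference measure, let $Y$ be a Brownian motion independent of the seed. Let $\mathcal F_t$ be generated by the seed and by $Y$ up to time $t$. Let $(x,u)$ be the closed-loop trajectory of the nominal plant with disturbance
$$\hat\lambda\int_0^t\mathsf w(t-t')\varrho(t')\,dY(t').$$
It is adapted by Definition 1. Put
$$\phi=\varrho^{-1}W^{-1}\big[\psi(x)-e^{-t}\psi(x_0)\big],\qquad T_1=T\wedge\inf\{t:\|\phi\|_t^2\ge T^4\},$$
and reset $\phi$ to zero after $T_1$.

Given $s$, change the measure by the density $\mathcal L_T(s)$, where
$$\mathcal L_t(s)=\exp\Big(\int_0^ts^T\phi\,dY-\frac12\int_0^t(s^T\phi)^2dt'\Big).$$
The energy of $\phi$ is bounded, so Girsanov's theorem applies [18, Section 3.5]. Under the new measure, $\mathcal B=Y-\int s^T\phi\,dt$ is an $\mathcal F_t$-Brownian motion and the law of the seed is unchanged. From now on, $\mathbb E$ refers to this measure averaged over $s$. The pair $(s,\mathcal B)$ is independent of the seed.

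Substituting $dY=d\mathcal B+s^T\phi\,dt$ shows that $\dot x=A_sx+Bu+w_s+d_s$ on $[0,T_1]$. By uniqueness, $(x,u)$ agrees there with the closed-loop trajectory $(x^s,u^s)$ of $(\theta_s,d_s)$. Let $v$ and $E_T$ refer to the latter trajectory. By independence,
$$\bar E:=\mathbb E[E_T\mathbf 1_{\mathcal A}]\le\sup_{\Theta\times\mathcal D_p}\mathbb E\,E_T .$$
We may assume that $\bar E$ is finite.

*Step 4: van Trees inequality.* Define
$$g(s)=[K\ I]\bar z_s,\qquad D(s)=\begin{bmatrix}I_m\\-(X(\bar x_s-\bar x))^T\end{bmatrix}.$$
Then $D(s)^T\psi(x)=X(x-\bar x_s)$. When $s_0=0$, the point $\bar z$ is an equilibrium of $\theta_s$. Equation (4) therefore gives $\partial_{s_1}g(0)=-\|\bar\lambda\|h(0)^T$. For small $r$,
$$|\mathbb E\operatorname{tr}(\partial_sg\,D)|\ge\kappa_1:=(1-\eta)\kappa\|\bar\lambda\| .$$

Let $\hat g_t$ be the projection of $W_0[u+Kx](t)$ onto a fixed ball that contains all values of $g(s)$. It is bounded and $\mathcal F_t$-measurable. Taking the divergence of each column in $s$,
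$$\operatorname{div}(Dq\mathcal L_t)=q\mathcal L_t\,\mathcal S_t,\qquad\mathcal S_t=\frac{\operatorname{div}(Dq)}q+D^T\int_0^t\phi\,d\mathcal B .$$
Integration by parts in $s$, path by path, gives $\mathbb E[(\hat g_t-g)^T\mathcal S_t]=\mathbb E\operatorname{tr}(\partial_sg\,D)$. The Cauchy–Schwarz inequality and the Itô isometry yield
$$\mathbb E\|\hat g_t-g\|^2\ge\frac{\kappa_1^2}{\mathcal I(t)},\qquad\mathcal I(t)=\mathcal I_0+\mathbb E\|D^T\phi\|_t^2 .$$
Here $\mathcal I_0=\int\|\operatorname{div}(Dq)\|^2/q\,ds$, which is finite because $q=q_0^2$.

Now use $\kappa_1^2/\mathcal I+\mu\mathcal I\ge2\kappa_1\sqrt\mu$, together with (A.2) and $\int_t^T\mu\le\varrho(t)^2$. This gives
$$2\kappa_1\sqrt{\beta\Lambda}\le\mathbb E\|\hat g-g\|_T^2+\mathbb E\|\varrho D^T\phi\|_T^2+\mathcal I_0.\tag{A.4}$$

*Step 5: energy accounting.* Let $\xi=x^s-\bar x_s$ and
$$v'=u^s+Kx^s-g(s)=v+(K-K_s)\xi .$$
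On $\mathcal A$, the stable equation $\dot\xi=(A_s-BK_s)\xi+Bv+d_s$ gives $\|\xi\|_T+\|\dot\xi\|_T\le c(1+\|v\|_T)$. For small $r$, it follows that on $\mathcal A$
$$\|v'\|_T\le(1+\eta)\|v\|_T+C,\qquad\|\phi\|_T^2\le CT^2(T+E_T).$$
Markov's inequality then gives $\mathbb P(\mathcal A\cap\{T_1<T\})\le C(T+\bar E)/T^2$.

On $\{T_1=T\}$ we have $W_0[u+Kx]-g=W_0v'-e^{-\eta t}g$. On the exceptional events we use $\|\hat g-g\|_T^2\le CT$. With (A.3),
$$\mathbb E\|\hat g-g\|_T^2\le\mathbb E\big[(\|W_0v'\|_T+C)^2\mathbf 1_{\mathcal A}\big]+C+C\bar E/T.\tag{A.5}$$

Next, $\dot\xi=M\xi+Bv'+d_s+(A_s-A)\xi$. Hence, on $[0,T_1]$,
$$\varrho D^T\phi=W^{-1}hv'+W^{-1}X(\mathrm i\omega I-M)^{-1}\big[d_s+(A_s-A)\xi\big]+W^{-1}\big[X(e^{Mt}-e^{-t}I)\xi(0)\big].$$
The filter in the second term is stable, proper and independent of $r$, while $\|A_s-A\|\le r\|X\|$. The third term is bounded in $\mathcal L_2$. For small $r$, these two terms have norm at most $\eta\|v\|_T+C$ on $\mathcal A$. Outside $\mathcal A$ we use $\|\phi\|_T^2\le T^4$ and (A.3). Therefore
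$$\mathbb E\|\varrho D^T\phi\|_T^2\le\mathbb E\big[(\|W^{-1}hv'\|_T+\eta\|v\|_T+C)^2\mathbf 1_{\mathcal A}\big]+C.\tag{A.6}$$

By (A.1) and Parseval's identity,
$$\|W_0v'\|_T^2+\|W^{-1}hv'\|_T^2\le(1+\eta)\|v'\|_T^2 .$$
Insert (A.5) and (A.6) into (A.4) and apply Young's inequality. The result is
$$2\kappa_1\sqrt{\beta\Lambda}\le(2+c\eta+C/T)\bar E+C .$$
Divide by $\sqrt{\Lambda_p}$ and let $T\to\infty$. Finally let $\eta\to0$, so that $\kappa_1\to\kappa\|\bar\lambda\|$ and $\beta\to\varepsilon^2$. ∎
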